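# Averaging over Bin Counts: Optimal Priors and a Farey Barrier for Confidence Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Histogram binning is sensitive to the number of bins, so calibration methods often average over that number. Dong, Jiang, Pan and Yu (2025) put a uniform prior on it, and they use the mean of the resulting histograms as a reference for the unknown calibration curve. This paper determines how accurate such an average can be.

For a twice differentiable increasing curve and $N$ samples, the optimal $L^p$ error has order $N^{-(p+1)/(3p+2)}$ for $1<p<\infty$, and $N^{-2/5}(\log N)^{1/5}$ for $p=1$. Both improve on the rate $N^{-1/3}$ of a single binning. A smooth prior attains these rates, whereas a uniform prior loses a factor $(\log N)^{1/5}$ in $L^1$. No probability weights do better, even if they are chosen with knowledge of the data and the true curve.

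The obstruction is arithmetic: bin edges avoid one-sided neighbourhoods of rational quantiles. Accordingly, the leading constant of the mean squared error contains a sum over the rationals. Finally, signed weights built from the Möbius function improve the interior $L^2$ rate from $N^{-3/8}$ to $N^{-7/18+\delta}$ for every $\delta>0$.

## 1 Introduction

A confidence score can guide a decision only if we know how often predictions with that score are correct. This probability, as a function of the score, is the calibration curve. Its simplest estimate sorts the sample into $B$ bins of equal mass and reports the accuracy in each bin (Zadrozny and Elkan 2001). With a well-chosen $B$, the error is about $N^{-1/3}$ (Sun, Song and Hero 2023).

Instead of choosing $B$, one can average over it. Bayesian binning into quantiles (BBQ) uses posterior weights (Naeini, Cooper and Hauskrecht 2015). Dong et al. (2025) average twice. Their fitting objective has a uniform prior over bin counts, and they assess the fitted curve against the mean of the histograms with $10,\dots,50$ bins.

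This raises a question that appears not to have been studied: **how much accuracy can averaging over bin counts gain, and which prior gains the most?** One might expect the average to behave like a kernel smoother, as an average over shifted bins does. It does not. Every even bin count puts an edge at the median, and no count $B\le M$ puts an edge strictly between the quantiles $1/2$ and $1/2+1/(2M)$. The same pattern recurs at every rational quantile.

The contributions are as follows:

- We find the asymptotic bias of averaged binning and its mean squared error, including the constants.
- We find the optimal rate in every $L^p$ with $1\le p<\infty$. The lower bound holds for each fixed curve and for all probability weights simultaneously.
- We construct signed weights that converge faster in interior $L^2$ error than every prior or posterior average.

## 2 Background and Related Work

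Let $\hat S$ be the confidence score, with continuous distribution function $F$, and let $H\in\{0,1\}$ indicate a correct prediction. The data $D$ consist of $N$ independent copies of $(\hat S,H)$.

### 2.1 Confidence Calibration

The calibration curve is $g(s)=P(H=1\mid\hat S=s)$. Put $U=F(\hat S)$ and $G=g\circ F^{-1}$. Then $U$ is uniform and $g(\hat S)=G(U)$ almost surely.

**Definition 1 (Averaged binning).** Sort the sample by score and put $x_i=i/N$. For $1\le B\le N$, bin $b$ contains the ranks $i$ with $x_i\in((b-1)/B,b/B]$. A new score $s$ receives the least rank $i$ with $s\le\hat S_{(i)}$, or rank $N$ if there is none. Let $\hat g_B(s)$ be the mean label in the bin of that rank. For weights summing to one, set
$$\hat g_w=\sum_{B\le N}w_B\hat g_B .$$
The set of nonnegative such weights is denoted by $\mathcal P$.

Fix a window $W=[\tau,1-\tau]$ with $0\le\tau<1/2$. For an independent test score, the error is
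$$R_p(w)=\Big(E\big[|\hat g_w(\hat S)-g(\hat S)|^p\,\mathbf 1\{U\in W\}\mid D\big]\Big)^{1/p}.$$

**Assumption 1.** $G$ is nondecreasing, is $C^2$ on a neighbourhood of $W$ in $[0,1]$, and satisfies $G'(1/2)>0$.

We assume this throughout. For every $\tau>0$, it holds for all nonconstant curves in the monotone beta model of Dong et al. The positive constants $c,C$ may depend on fixed objects such as $G,\tau,p$, but not on $N$ or on the scale $M$ introduced below. "With high probability" means with probability tending to one.

### 2.2 Estimates of the Calibration Curve

For one equal-mass binning and monotone Lipschitz $G$, Sun et al. (2023) bound the squared error by $\tilde O(B/N+B^{-2})$. Further smoothness does not help a single histogram. Scricciolo (2007) studies priors on the number of bins in density estimation, with histogram rates for Hölder exponents at most one. We know of no earlier rate faster than $N^{-1/3}$ for an average over bin counts.

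Averages over *shifts* are well understood (Scott 1985). Arlot and Genuer (2014, Section 4) show in regression that they attain $L^2$ error $O(N^{-2/5})$ on interior windows, with a larger bias only at the boundary. Our lower bounds hold on arbitrarily small fixed windows about the median, so they are not boundary effects.

### 2.3 Sawtooth Sums and Farey Fractions

The closest mathematical work is in number theory. Kunik (2019, Theorems 2.2 and 3.2) gives the $L^2$ order of unweighted sawtooth sums and their scaling limit at each rational. Richman (2023, Theorem 3) finds the scaling limit of the Farey staircase $n^{-1}\sum_{k\le n}\lfloor kx\rfloor/k$. Equation (7) below is a weighted, quantitative version of these local limits, obtained by Richman's splitting into residue classes.

The passage from local limits to $L^p$ norms uses the standard major-arc and level-set method. Removing the harmonics of a sawtooth by Möbius inversion goes back to Davenport (1937).

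## 3 Method

This section addresses three questions: 1) What bias survives averaging? 2) Which prior is best? 3) Can other weights do better?

### 3.1 Estimating the Calibration Curve

Let $\psi(x)=\lceil x\rceil-x-1/2$. The midpoint of the bin containing $x$ is $x+\psi(Bx)/B$. The first-order bias of $\hat g_w$ is therefore
$$\beta_w(x)=G'(x)\sum_B\frac{w_B}{B}\,\psi(Bx).$$

### 3.2 Selecting the Prior

A *profile* is a probability density $f$ of bounded variation with compact support in $(0,\infty)$. At scale $M$ it defines the prior
$$w_B=\frac{f(B/M)}{\sum_{B'}f(B'/M)}.\tag{1}$$
We call $f$ *smooth* if $f\in C^2(\mathbb R)$, and *flat* if it is uniform on an interval. The reference curve of Dong et al. has the flat profile on $[1,5]$ and $M=10$. Put
$$v(t)=f(t)/t,\qquad \Phi(y)=\int v(t)\psi(ty)\,dt .$$
The function $\Phi$ is odd away from zero, and $\Phi(0+)>0$. Integration by parts gives $|\Phi(y)|\le C/(1+|y|)$.

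### 3.3 Theoretical Guarantee

#### Bias

For $p>1$, the bias concentrates at the rational quantiles. For $p=1$, its order depends on the smoothness of the prior. The proof is in Appendix A.2.

**Theorem 1.** *Let $w$ be given by (1), with $M\to\infty$. For $1<p<\infty$,*
$$M^{p+1}\int_W|\beta_w|^p\ \longrightarrow\ A_p:=\int_{\mathbb R}|\Phi|^p\cdot\sum_{a/q\in W}\frac{G'(a/q)^p}{q^{p+1}}\in(0,\infty).$$
*The sum is over reduced fractions, with half weight at the endpoints of $W$. For $p=1$,*
$$\int_W|\beta_w|\asymp\begin{cases}M^{-2}\log M,& f\text{ smooth},\\ M^{-2}\log^2M,& f\text{ flat}.\end{cases}$$

#### Risk

The next theorem accounts for the random labels and the empirical bin edges. The proof is in Appendix A.3.

**Theorem 2.** *Let $w$ be given by (1), with $M\to\infty$ and $M\le N^{1/3}$. For $1\le p<\infty$,*
$$E R_p(w)\le C\big(\|\beta_w\|_{L^p(W)}+\sqrt{M/N}\big).$$
*Moreover, $E R_2(w)^2\sim A_2M^{-3}+VM/N$, where*
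$$V=\int_WG(1-G)\cdot 2\iint_{t<t'}f(t)f(t')\Big(t-\frac{t^2}{3t'}\Big)\,dt\,dt'.$$

The asymptotically best scale for squared error is thus $M=(3A_2N/V)^{1/4}$.

#### Sample Efficiency

Define
$$M_1=N^{1/5}(\log N)^{2/5},\qquad M_p=N^{p/(3p+2)}\quad(p>1),$$
and $r_p=\sqrt{M_p/N}$. Explicitly,
$$r_1=N^{-2/5}(\log N)^{1/5},\qquad r_p=N^{-(p+1)/(3p+2)}\quad(p>1).$$
The following is the main result. It is proved in Appendix A.4, and its corollary in Appendix A.5.

**Theorem 3.** *Let $1\le p<\infty$. Any smooth profile at scale $M_p$ satisfies $E R_p(w)\le Cr_p$. Conversely, with high probability,*
$$\min_{w\in\mathcal P}R_p(w)\ge c\,r_p .$$

The minimum is taken after the data are observed. It therefore covers posterior weights, cross-validated weights, and weights chosen by an oracle that knows $g$.

**Corollary 1.**

*(a) Fix $\kappa>0$. With high probability, every $w\in\mathcal P$ supported on $B\ge\kappa N^{1/3}$ has $R_1(w)\ge cN^{-1/3}$.*

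*(b) For a flat profile, the best order of $ER_1(w)$ over scales $M\to\infty$, $M\le N^{1/3}$, is $N^{-2/5}(\log N)^{2/5}$.*

#### Signed Weights

Nonnegativity is essential in Theorem 3. The construction is in Appendix A.6.

**Theorem 4.** *Let $\tau>0$. There are real weights summing to one, depending only on $N$, such that for every $\delta>0$,*
$$E R_2(w)^2\le C_\delta N^{-7/9+\delta}.$$

## 4 Results

The table compares the errors on an interior window, with each scale tuned to the loss. The first row is classical. The last row is an upper bound, and the other entries are exact orders.

| Weights over bin counts | $R_1$ | $R_2$ |
|---|---|---|
| One bin count | $N^{-1/3}$ | $N^{-1/3}$ |
| Flat prior | $N^{-2/5}(\log N)^{2/5}$ | $N^{-3/8}$ |
| Smooth prior | $N^{-2/5}(\log N)^{1/5}$ | $N^{-3/8}$ |
| Oracle probability weights | $N^{-2/5}(\log N)^{1/5}$ | $N^{-3/8}$ |
| Signed weights | not studied | $N^{-7/18+\delta}$ |

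Averaging reduces the sample size needed for $L^2$ error $\varepsilon$ from $\varepsilon^{-3}$ to $\varepsilon^{-8/3}$. For $L^1$ error, the size falls to $\varepsilon^{-5/2}\sqrt{\log(1/\varepsilon)}$.

These gains require fewer bins than a single histogram would use. By Corollary 1(a), averaging over counts of order $N^{1/3}$, the range used in BBQ, does not improve the rate.

## 5 Conclusion and Discussion

Averaging over bin counts improves the convergence rate of histogram binning, but it falls short of averaging over shifts. The gaps between Farey fractions determine the shortfall. A smooth prior at the right scale is optimal up to a constant, so learning the weights cannot improve the order further.

**Potential Impact, Limitations and Future Work.** The results suggest using fewer bins and a tapered prior when averaging reliability diagrams. They are asymptotic, and we report no experiments. The lower bounds concern averaged histograms. They do not apply to the parametric curve fitted by Dong et al., or to estimates of the scalar calibration error. We have not determined whether the exponent $7/18$ is optimal for deterministic signed weights.

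## References

- Arlot, S.; and Genuer, R. 2014. Analysis of purely random forests bias. arXiv:1407.3939.
- Davenport, H. 1937. On some infinite series involving arithmetical functions. *Quart. J. Math.* 8.
- Dong, J.; Jiang, Z.; Pan, D.; and Yu, H. 2025. Combining priors with experience: Confidence calibration based on binomial process modeling. *AAAI*. arXiv:2412.10658.
- Kuipers, L.; and Niederreiter, H. 1974. *Uniform Distribution of Sequences*. Wiley.
- Kunik, M. 2019. New insight into results of Ostrowski and Lang on sums of remainders using Farey sequences. arXiv:1902.02995.
- Naeini, M. P.; Cooper, G.; and Hauskrecht, M. 2015. Obtaining well calibrated probabilities using Bayesian binning. *AAAI*.
- Richman, D. H. 2023. Lower rational approximations and Farey staircases. arXiv:2303.02935.
- Scott, D. W. 1985. Averaged shifted histograms: Effective nonparametric density estimators in several dimensions. *Ann. Statist.* 13.
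- Scricciolo, C. 2007. On rates of convergence for Bayesian density estimation. *Scand. J. Statist.* 34.
- Sun, Z.; Song, D.; and Hero, A. 2023. Minimum-risk recalibration of classifiers. arXiv:2305.10886.
- Zadrozny, B.; and Elkan, C. 2001. Obtaining calibrated probability estimates from decision trees and naive Bayesian classifiers. *ICML*.

## Appendix A: Theory Proof

### A.1 Reduction to Ranks

On $\mathbb R^N$ we use $\langle z,z'\rangle=N^{-1}\sum_i z_iz_i'$ and the corresponding normalized norms $\|\cdot\|_p$. Let $\Pi_B$ be the orthogonal projection that averages within the $B$ bins, and let $\Pi_w=\sum_B w_B\Pi_B$. Write $H$ for the vector of sorted labels and $G$ also for the vector $(G(x_i))$. Put
$$m_i=G(U_{(i)}),\qquad \epsilon=H-m,\qquad \rho=\sqrt{(\log N)/N}.$$

Given the scores, the $\epsilon_i$ are independent and centred. For a vector $z$ determined by the scores, Hoeffding's inequality gives
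$$P\big(|\langle\epsilon,z\rangle|>s\|z\|_2/\sqrt N\ \big|\ \text{scores}\big)\le2e^{-2s^2}.\tag{2}$$

Let $\Omega$ be the event that the empirical distribution function of the $U_j$ is uniformly within $2\rho$ of the identity. The Dvoretzky–Kiefer–Wolfowitz inequality gives $P(\Omega^c)\le2N^{-8}$. On $\Omega$, a test quantile $u$ of rank $i(u)$ satisfies $|u-x_{i(u)}|\le3\rho$.

Fix a closed interval $W'$ that is a neighbourhood of $W$ in $[0,1]$, with $G$ of class $C^2$ near $W'$.

**Lemma 1.** *On $\Omega$, uniformly in $B\le N$ and $x_i\in W'$,*
$$(\Pi_BG-G)_i=\frac{G'(x_i)\psi(Bx_i)}B+O(B^{-2}+N^{-1}),\qquad |(\Pi_B(m-G))_i|\le C\rho .$$

*Proof.* If $B$ exceeds a suitable constant, the bin of $i$ and its $2\rho$-neighbourhood lie where $G$ is $C^2$. The mean of the $x_j$ in this bin is within $1/N$ of its midpoint. Taylor's theorem gives both claims.

For bounded $B$, the first claim is trivial. For the second, extend $G$ by constants. Monotonicity gives $|m_j-G(x_j)|\le G(x_j+2\rho)-G(x_j-2\rho)$. Summing yields $\|m-G\|_1\le C\rho$, and each bin has at least $N/(2B)$ ranks. ∎

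Consequently, on $\Omega$, the error at a test quantile $u\in W$ of rank $i$ is
$$(\Pi_wH)_i-G(u)=\beta_w(x_i)+(\Pi_w\epsilon)_i+O\Big(\sum_B|w_B|(B^{-2}+\rho)\Big).\tag{3}$$

Each of the $N+1$ uniform spacings has mean $1/(N+1)$. Enlarging or shrinking $W$ by $3\rho$, and comparing a Riemann sum with its integral, gives
$$E\Big[\mathbf 1_\Omega\int_Wz(x_{i(u)})\,du\Big]=\int_Wz+O\big(\rho\sup z+\mathrm{TV}(z)/N\big)\tag{4}$$
for every deterministic $z\ge0$ on $W'$. Here TV denotes total variation.

Finally, fix $J=[\frac12-\ell,\frac12+\ell]$ so small that the concentric interval of twice its length lies in $W$, with $G'\ge c$ and $c\le G\le1-c$ on that interval. By inclusion–exclusion, $J$ contains $|J|\varphi(q)+O(d(q))$ reduced fractions with denominator $q$, where $\varphi$ is Euler's function and $d$ is the divisor function. Since also $1/2\in J$,
$$\sum_{a/q\in J,\ q\le X}q^{-2}\ge c\log X\qquad(X\ge2).\tag{5}$$

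### A.2 The Proof of Theorem 1

Put $Q(x)=\sum_Bv(B/M)\psi(Bx)$. The denominator in (1) is $M+O(1)$, so $\beta_w=(1+o(1))M^{-2}G'Q$.

Write $\|x\|_{\mathbb Z}$ for the distance to the nearest integer. The Koksma and Erdős–Turán inequalities (Kuipers and Niederreiter 1974, Chapter 2) give, for real $y_j$ and every integer $K\ge1$,
$$\Big|\sum_{j\le n}\psi(y_j)\Big|\le C\Big(\frac nK+\sum_{k\le K}\frac1k\Big|\sum_{j\le n}e^{2\pi iky_j}\Big|\Big).$$
Taking $y_j=jx$ and summing by parts, we obtain
$$|Q(x)|\le C\Big(\frac MK+\sum_{k\le K}\frac1k\min\big(M,\|kx\|_{\mathbb Z}^{-1}\big)\Big).\tag{6}$$

**Near a rational.** For reduced $a/q$,
$$Q\Big(\frac aq+\frac y{qM}\Big)=\frac Mq\,\Phi(y)+O(q+|y|).\tag{7}$$
Indeed, the terms with $Ba\equiv r\pmod q$ sample the function $v(t)\psi((r+ty)/q)$ on a grid of step $q/M$. This function has variation $O(1+|y|/q)$. Replace each of the $q$ sums by its integral and use the identity $\sum_{r\bmod q}\psi((r+z)/q)=\psi(z)$.

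**Away from the rationals.** Let $\mathfrak M_K$ be the set of $x\in[0,1]$ with $\|kx\|_{\mathbb Z}\le K^2/M$ for some $k\le K$. It is the union of the arcs $|x-a/q|\le K^2/(qM)$ over reduced fractions with $q\le K$.

In (6), the terms with $\|kx\|_{\mathbb Z}>K^2/M$ total $O(M/K)$. The sum of the remaining terms has integral $O(\log^2(2K))$. Thus, for a suitable $C_1$, we have $|Q|\le C_1M/K$ outside $\mathfrak M_K$, and Markov's inequality gives
$$\big|\{x\in[0,1]:|Q(x)|>C_1M/K\}\big|\le CK\log^2(2K)/M .$$
Applying this with $K,2K,4K,\dots$ shows that, for $p>1$,
$$\int_{[0,1]\setminus\mathfrak M_K}|Q|^p\le CM^{p-1}K^{1-p}\log^2(2K).$$

For fixed $K$ and large $M$, the arcs are disjoint. By (7), the arc at an interior point $a/q$ of $W$ contributes
$$G'(a/q)^p\,q^{-p-1}\int_{-K^2}^{K^2}|\Phi|^p+o(1)$$
to $M^{1-p}\int_W|G'Q|^p$. An endpoint contributes half as much. Letting $M\to\infty$ and then $K\to\infty$ proves the limit. The series converges because $p>1$, and its term at $1/2$ is positive.

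**Upper bounds for $p=1$.** Integrating (6) with $K=\lceil M\rceil$ gives $\int_0^1|Q|\le C\log^2M$.

For smooth $f$, let $Z(x)=\sum_Bv(B/M)\sin(2\pi Bx)$. Two summations by parts give $|Z(x)|\le C\min(M,M^{-1}\|x\|_{\mathbb Z}^{-2})$, so $\int_0^1|Z|\le C$. Truncating the series $\psi(x)=\sum_{k\ge1}\sin(2\pi kx)/(\pi k)$ at $M^2$ leaves an $L^2$ error $O(1/M)$. Hence $Q$ is within $O(1)$ in $L^2$ of $\sum_{k\le M^2}Z(kx)/(\pi k)$. It follows that $\int_0^1|Q|\le C\log M$.

**Lower bounds for $p=1$.** Take $X=M^{1/10}$. Integrate (7) over the disjoint arcs with $a/q\in J$, $q\le X$ and $|y|\le X$. The errors total $O(X^4/M)$, so (5) yields
$$\int_W|G'Q|\ge c\log X\int_{-X}^X|\Phi|-o(1).$$
This settles the smooth case.

Now let $f$ be flat on $[t_0,t_1]$, and let $\Psi$ be the periodic primitive of $\psi$ with mean zero. Integrating by parts twice gives
$$\Phi(y)=\frac{v(t_1)\Psi(t_1y)-v(t_0)\Psi(t_0y)}y+O(y^{-2}).$$
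Since $v(t_0)>v(t_1)$, the triangle inequality gives
$$\int_1^X|\Phi|\ge\big(v(t_0)-v(t_1)\big)\Big(\int_0^1|\Psi|\Big)\log X-C.$$
This supplies the second logarithm. ∎

### A.3 The Proof of Theorem 2

We have $\sup|\beta_w|\le C/M$ and $\mathrm{TV}(\beta_w)\le C$. The error in (4) for $z=|\beta_w|^p$ is therefore $O(\rho M^{-p})=o(M^{-p-1})$.

Each row of $\Pi_w$ is a probability vector with entries at most $CM/N$. By (2),
$$E\big[|(\Pi_w\epsilon)_i|^p\mid\text{scores}\big]\le C(M/N)^{p/2}.$$
The remainder in (3) is $O(M^{-2}+\rho)$. It is negligible against $\|\beta_w\|_{L^p(W)}+\sqrt{M/N}$, by Theorem 1 and the inequality $M^{-2}+\sqrt{M/N}\ge N^{-2/5}$. For $p=1$ we use here that the lower bound $cM^{-2}\log M$ in A.2 holds for every profile. The event $\Omega^c$ is also negligible. This proves the first assertion.

For $p=2$, the cross term between $\beta_w$ and $\Pi_w\epsilon$ has conditional mean zero. Let $\lambda_{B,B'}(x)$ be the length of the intersection of the cells containing $x$ in the regular $B$-partition and $B'$-partition. On $\Omega$, uniformly for $x_i\in W'$, the conditional variance of $(\Pi_w\epsilon)_i$ is
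$$\frac{G(x_i)(1-G(x_i))}N\sum_{B,B'}w_Bw_{B'}BB'\lambda_{B,B'}(x_i)+o(M/N).$$
The double sum has supremum $O(M)$ and variation $O(M^2)$, so (4) applies with negligible error. With $y=\lceil Bx\rceil-Bx$ and $y'=\lceil B'x\rceil-B'x$,
$$\lambda_{B,B'}(x)=\min\Big(\frac yB,\frac{y'}{B'}\Big)+\min\Big(\frac{1-y}B,\frac{1-y'}{B'}\Big).$$

Draw $B,B'$ independently from $w$, and draw $x$ uniformly from $[0,1]$. For fixed integers $(j,k,k')\ne0$, the event $j+kB+k'B'=0$ has probability $O(1/M)$. By Weyl's criterion, $(B/M,B'/M,x,y,y')$ converges in law to five independent variables. The first two have density $f$, and the others are uniform. For $t\le t'$ and independent uniform $y,y'$,
$$2tt'\,E\min\Big(\frac yt,\frac{y'}{t'}\Big)=2tt'\int_0^{1/t'}(1-tz)(1-t'z)\,dz=t-\frac{t^2}{3t'}.\tag{8}$$
The integrated variance is therefore $(V+o(1))M/N$. Theorem 1 gives the bias term. ∎

### A.4 The Proof of Theorem 3

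The upper bound follows from Theorems 1 and 2. For the lower bound, we show that weight on small counts causes bias and weight on large counts causes noise.

We first relate $R_p$ to inner products. Fix $0<\eta\le1/8$, put $U_{(0)}=0$, and call rank $i$ *thin* if $U_{(i)}-U_{(i-1)}<\eta/(2N)$. The spacings have the law of $E_i/\sum_{j\le N+1}E_j$, where the $E_j$ are independent standard exponentials. With high probability the denominator is at most $2N$, and then a thin rank has $E_i<\eta$. By Hoeffding's inequality and a union bound, with high probability every run of at least $\sqrt N$ consecutive ranks has a proportion at most $2\eta$ of thin ranks.

Condition on scores satisfying this property and $\Omega$. Let $e_w=\Pi_wH-G$. Suppose $h$ is supported on non-thin ranks with $x_i$ within $\ell/2$ of $J$. The spacings of these ranks lie in $W$, and on the $i$th spacing the estimation error is $(e_w)_i+O(\rho)$. Hölder's inequality gives
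$$|\langle e_w,h\rangle|\le C_\eta\|h\|_{p'}\big(R_p(w)+\rho\big),\qquad \frac1p+\frac1{p'}=1.\tag{9}$$

**Lemma 2 (Small counts).** *There are $\theta,c>0$ such that, with high probability, every $w\in\mathcal P$ with $\sum_{B>M_p}w_B\le\theta$ has $R_p(w)\ge cr_p$.*

*Proof.* Take $\eta=1/8$ and $M=M_p$. Set $X=2$ if $p>1$, and $X=M^{1/4}$ if $p=1$. For each reduced $a/q\in J$ with $q\le X$, consider the gap
$$I_{a/q}=\Big(\frac aq,\ \frac aq+\frac1{qM}\Big).$$
It contains no fraction $b/B$ with $B\le M$, because distinct fractions $b/B$ and $a/q$ differ by at least $1/(qB)$. In particular, the gaps are disjoint.

Each gap contains more than $\sqrt N$ ranks. It therefore contains at least $2n_q$ non-thin ranks, where $n_q=\lfloor N/(4qM)\rfloor$. In each gap, let $h$ be $-1$ on the first $n_q$ of these and $+1$ on the next $n_q$. Set $h=0$ elsewhere. Pairing the two groups in order, and using $G'\ge c$ and (5), gives
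$$\langle G,h\rangle\ge c\sum_{a/q}(n_q/N)^2\ge cM^{-2}\log X .$$

For $B\le M$, the vector $\Pi_BH$ is constant on each gap, so $\langle\Pi_BH,h\rangle=0$.

Now let $B>M$. An edge $b/B$ in a gap with denominator $q$ satisfies $0<\{qb/B\}<1/M$. As $b$ runs from $1$ to $B$, this fractional part takes each multiple of $\gcd(q,B)/B$ in $[0,1)$ exactly $\gcd(q,B)$ times. So there are at most $B/M$ such edges. At each of them $\Pi_BG$ jumps by at most $C/B$. Hence
$$|\langle\Pi_BG,h\rangle|\le\sum_{q\le X}\frac BM\cdot\frac CB\cdot\frac{n_q}N\le CM^{-2}\log X .$$

By Lemma 1 and (2), with high probability $|\langle\Pi_B(H-G),h\rangle|\le C\rho\|h\|_2$ for all $B\le N$. Therefore
$$-\langle e_w,h\rangle\ge(c-C\theta)M^{-2}\log X-C\rho\|h\|_2 .$$
Choose $\theta=c/(2C)$.

For $p=1$, we have $\|h\|_\infty=1$ and $M^{-2}\log X\asymp r_1\gg\rho$, so (9) gives the claim. For $p>1$, we have $\rho\|h\|_2\le\rho M^{-1/2}=o(M^{-2})$ and $\|h\|_{p'}\le M^{-1/p'}$. Then (9) gives $R_p(w)+\rho\ge cM^{-1-1/p}=cr_p$, and $\rho=o(r_p)$. ∎

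The other case is harder, because weights chosen after seeing the data could use bias to cancel noise. We therefore construct a test vector that detects the noise and is almost orthogonal to every bias.

**Lemma 3 (Large counts).** *Fix $\theta>0$, and suppose $M/N^{1/5}\to\infty$ and $M\le N^{1/3}$. With high probability, every $w\in\mathcal P$ with $\sum_{B>M}w_B\ge\theta$ has $R_1(w)\ge c_\theta\sqrt{M/N}$.*

*Proof.* We will choose $\eta$ small in terms of $\theta$. The constants $C,c_0,c_1$ below do not depend on $\eta$. Fix an integer sequence $L\asymp M$ with $L\le\eta M$, and put $\sigma=\sqrt{L/N}$.

Divide the ranks with $x_i\in[\frac12-\ell,\frac12)$ into $L$ runs of nearly equal length. Let $A_k$ be the union of the $k$th run and its image under $i\mapsto N-i$. *Keep* rank $i$ if neither $i$ nor $N-i$ is thin. At least a proportion $1-4\eta$ of each $A_k$ is kept. For $a\in[-1,1]^L$, define
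$$h^a_i=\begin{cases}a_k/G'(x_i),& i\in A_k\text{ is kept},\\0,&\text{otherwise}.\end{cases}$$
Then $\|h^a\|_\infty\le C$.

*Step 1: reflection removes the bias of large counts.* We have $\psi(Bx_{N-i})=-\psi(Bx_i)$ unless $Bx_i$ is an integer, which happens for at most $B$ ranks. Lemma 1 therefore gives, uniformly in $a$ and $B>\eta L$,
$$|\langle\Pi_Bm-G,h^a\rangle|\le C(B^{-2}+\rho)=o(\sigma).\tag{10}$$
The last equality uses $L/N^{1/5}\to\infty$.

*Step 2: linear constraints remove the bias of small counts.* We claim that, with high probability, some $a\in[-1,1]^L$ satisfies
$$\langle\Pi_Bm-G,h^a\rangle=0\quad\text{for all }B\le\eta L,\qquad \langle\epsilon,h^a\rangle\ge c_0\sigma.\tag{11}$$

The constraints say that $a$ is orthogonal to a subspace $\mathcal E\subset\mathbb R^L$ of dimension $n\le\eta L$, determined by the scores. Write $\langle\epsilon,h^a\rangle=\sum_ka_k\xi_k$. By duality, its constrained maximum is
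$$\min_{z\in\mathcal E}\sum_k|\xi_k-z_k|.$$

The $\xi_k$ are independent. Each is a sum of order $N/L$ independent centred terms, bounded by $C/N$ and with variances at least $c/N^2$. By the Berry–Esseen theorem, there is $c_1>0$ such that, for large $N$,
$$\sup_{z\in\mathbb R}P\big(|\xi_k-z|<c_1/\sqrt{NL}\big)\le\tfrac12 .$$

Choose a minimizer $z\in\mathcal E$ that agrees with $\xi$ in as many coordinates as possible. These coordinates determine an element of $\mathcal E$ uniquely. Otherwise we could move $z$ while fixing them, with the objective affine and hence constant, until a further coordinate agreed. Thus $z$ is determined by $(\xi_k)_{k\in S}$ for some set $S$ of $n$ coordinates.

Fix any such determining set $S$ and condition on those coordinates of $\xi$. At least $3L/4$ independent coordinates remain. By Hoeffding's inequality, except with probability $e^{-L/32}$, at least $L/4$ of them satisfy $|\xi_k-z_k|\ge c_1/\sqrt{NL}$. For small $\eta$, there are at most $(e/\eta)^{\eta L}\le e^{L/64}$ sets $S$. A union bound proves (11) with $c_0=c_1/4$.

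*Step 3: only large counts retain this noise.* With high probability, simultaneously for all $a$,
$$\begin{aligned}
|\langle\Pi_B\epsilon,h^a\rangle|&\le C\sigma&&(B\le N),\\
|\langle\Pi_B\epsilon,h^a\rangle|&\le C\sqrt\eta\,\sigma&&(B\le\eta L),\\
|\langle\Pi_B\epsilon-\epsilon,h^a\rangle|&\le C\sqrt\eta\,\sigma&&(B\ge L/\eta).
\end{aligned}\tag{12}$$

For the first line, apply (2) to $\Pi_Bh^a$ with $s=\sqrt L$. Take a union bound over $B$ and the $2^L$ vertices of the cube, and extend to the cube by convexity.

For the second line, note that $\|\Pi_B\epsilon\|_1$ is the maximum of $\langle\epsilon,z\rangle$ over the $2^B$ sign vectors that are constant on bins. Apply (2) with $s=\sqrt{\eta L}$ and take a union bound.

For the third line, let $\bar h^a$ be defined like $h^a$ but with all ranks kept. Then $\|\bar h^a-h^a\|_2^2\le C\eta$. As a function of $x_i$, the vector $\bar h^a$ is bounded, and it is Lipschitz apart from $O(L)$ jumps. Hence $\|(\Pi_B-I)\bar h^a\|_2^2\le CL/B\le C\eta$, and so $\|(\Pi_B-I)h^a\|_2\le C\sqrt\eta$. Now argue as for the first line.

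*Step 4: choosing the scale.* Take $a$ from (11). Since $L/\eta\le M$, equations (10)–(12) give
$$\langle e_w,h^a\rangle\ge\sigma\Big(c_0\theta-C\sqrt\eta-C\sum_{\eta L<B<L/\eta}w_B-o(1)\Big).$$
With high probability this holds simultaneously for the finitely many scales $L_j=\lfloor\eta^{3j}M\rfloor$, $1\le j\le\lceil1/\eta\rceil$. The ranges $(\eta L_j,L_j/\eta)$ are disjoint, so each $w$ gives mass at most $\eta$ to one of them. If $\eta$ is small enough, the bracket at that scale is at least $c_0\theta/2$. Equation (9) and $\rho=o(\sigma)$ finish the proof. ∎

Finally, take $\theta$ from Lemma 2 and $M=M_p$ in Lemma 3. Every $w\in\mathcal P$ falls under one of the two lemmas, and $R_p\ge R_1$. This proves Theorem 3. ∎

### A.5 The Proof of Corollary 1

Part (a) is Lemma 3 with $M=\min(\kappa/2,1)N^{1/3}$.

For (b), put $M_*=N^{1/5}(\log N)^{4/5}$. Theorems 1 and 2 give the upper bound at $M=M_*$. If $M\ge M_*$, apply Lemma 3 with a threshold equal to a small constant times $M_*$. If $M\le M_*$, then (3), conditional Jensen's inequality and (4) give
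$$ER_1(w)\ge\int_W|\beta_w|-C(M^{-2}+\rho)\ge cM_*^{-2}\log^2M_* .$$
Both lower bounds have order $N^{-2/5}(\log N)^{2/5}$. ∎

### A.6 The Proof of Theorem 4

Set $M=N^{2/9}$, $K=N^{1/9}$ and $T=KM$. In this proof, $\lesssim$ allows a factor $C_\delta N^\delta$ for every $\delta>0$. We use the divisor bound $d(n)=O_\delta(n^\delta)$.

**The weights.** Choose a real $f\in C_c^\infty(1,2)$ with $\int f=1$ and $\int f(t)\,dt/t=0$. Define
$$\Gamma(t)=\sum_{j\ge1}\frac{f(t/j)}j .$$
This function is smooth and vanishes for $t\le1$. Put $\phi(u)=f(1/u)/u$, so that $\int\phi=0$. For $t>0$, Poisson summation gives
$$\Gamma(t)=\frac1t\sum_j\phi(j/t)=\sum_{n\ne0}\hat\phi(nt).$$
Hence $\Gamma$ is a Schwartz function. Möbius inversion gives $\sum_k\mu(k)\Gamma(t/k)/k=f(t)$.

Let $\chi$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Set
$$w_B=\frac{\chi(B/T)}M\sum_{kj=B}\mu(k)\,\Gamma(j/M).$$
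These weights are supported on $M<B<2T$ and satisfy $|w_B|\le Cd(B)/M$. In particular,
$$\sum_B|w_B|\lesssim K,\qquad\sum_B\frac{|w_B|}B\lesssim M^{-1},\qquad\sum_B\frac{|w_B|}{B^2}\lesssim M^{-2}.\tag{13}$$

Let $\zeta$ have bounded variation on $[0,2T]$. In $\sum_Bw_B\zeta(B)$, only $k\le2K$ contribute. For each such $k$, replace the sum over $j$ by an integral. The inversion formula then gives
$$\sum_Bw_B\zeta(B)=\int f(t)\zeta(Mt)\,dt+O\Big(\frac KM\big(\sup|\zeta|+\mathrm{TV}(\zeta)\big)\Big).\tag{14}$$
Thus $\sum_Bw_B=1+o(1)$. The final weights are $w/\sum_Bw_B$. This normalization changes the bounds below only by a factor $1+o(1)$.

**Bias.** In $L^2[0,1]$,
$$\sum_B\frac{w_B}B\psi(Bx)=\sum_{n\ge1}\frac{\sin(2\pi nx)}{\pi n}\sum_{B\mid n}w_B .$$
For $n\le T$, the inner sum equals $\Gamma(n/M)/M$. For $n>T$, it differs from that value by at most $Cd(n)^2/M$. Replacing it by $\Gamma(n/M)/M$ for all $n$ therefore costs a squared $L^2$ error of at most
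$$CM^{-2}\sum_{n>T}\frac{d(n)^4}{n^2}\lesssim M^{-2}T^{-1}=N^{-7/9}.$$

The resulting series is $O(M^{-10})$ on $W$ by Poisson summation, because $\Gamma(t)/t$ is Schwartz and $W$ is bounded away from the integers. Hence $\int_W\beta_w^2\lesssim N^{-7/9}$. By (13), the error in (4) for $z=\beta_w^2$ is of smaller order.

**Variance.** The quantiles assigned to any one rank have expected measure at most $2/N$. The integrated variance is therefore at most $C\|\Pi_w\|_{\rm HS}^2/N$, where HS denotes the Hilbert–Schmidt norm.

Identify vectors with step functions on $[0,1]$. Let $P_B$ be the projection that averages over $B$ equal intervals, and let $P_w=\sum_B w_BP_B$. The edges of $P_B$ and $\Pi_B$ differ by at most $1/N$, so
$$\|\Pi_B-P_B\|_{\rm HS}^2=2B-2\operatorname{tr}(\Pi_BP_B)\le CB^2/N .$$
It follows that $\|\Pi_w-P_w\|_{\rm HS}\lesssim KT/\sqrt N\le1$.

Let $B\le B'$ and $\gamma=\gcd(B,B')$. The trace of $P_BP_{B'}$ is $BB'$ times the sum of the squared cell lengths in the common refinement. Each $B'$-cell has at most one $B$-edge in its interior. An edge at relative position $y$ reduces the sum of squares by $2y(1-y)/B'^2$. The positions run $\gamma$ times through the multiples of $\gamma/B$ in $[0,1)$. Therefore
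$$\operatorname{tr}(P_BP_{B'})=B-\frac{B^2}{3B'}+\frac{\gamma^2}{3B'}.$$

Put $\zeta_z(B)=B(1-B|z|)_+$. By the integral in (8),
$$\|P_w\|_{\rm HS}^2=\int_{\mathbb R}\Big(\sum_Bw_B\zeta_z(B)\Big)^2dz+\sum_{B,B'}w_Bw_{B'}\frac{\gcd(B,B')^2}{3\max(B,B')}.$$
On $[0,2T]$, the supremum and variation of $\zeta_z$ are $O(\min(T,1/|z|))$. The main term in (14) is $O(M)$ and vanishes for $|z|>1/M$. The integral is thus $O(M+K^2T/M^2)=O(M)$. The double sum is, in absolute value,
$$\lesssim M^{-2}\sum_{\gamma\le2T}\gamma\sum_{a,b\le2T/\gamma}\frac1{\max(a,b)}\le\frac{8T^2}{M^2}=8M .$$
So the integrated variance is $\lesssim M/N=N^{-7/9}$.

Finally, (13) bounds the remainder in (3) by $\lesssim M^{-2}+K\rho\lesssim N^{-7/18}$. On $\Omega^c$ the error is $\lesssim K$, which contributes negligibly. Hence $ER_2(w)^2\lesssim N^{-7/9}$. ∎
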